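# The Price of Frequentist False Discovery Control in Nonparametric Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observations are drawn from an unknown null density or an unknown alternative density according to a hidden binary sequence. A set to which the alternative gives more mass is known. If the sequence is a Markov chain, empirical Bayes procedures can attain oracle power while controlling the False Discovery Rate (FDR) on average over the chain. We determine what is lost when control is required at every fixed sequence. For each stationary two-state Hidden Markov Model (HMM) with a positive transition matrix of full rank, we find the optimal limiting power under this requirement, at all levels but one. It is attained by a procedure with distribution-free, finite-sample guarantees.

If the false discovery proportion is to be controlled, the oracle power is unattainable unless it equals 0 or 1, and asymptotically no discovery is possible below a positive critical level. For positively correlated chains and likelihood ratios ranging over $(0,\infty)$, this level is $(Q_{01}Q_{10}/Q_{00}Q_{11})^2$. Moreover, any procedure whose number of discoveries diverges under each HMM of a smooth class has FDR tending to one along a subsequence, at some fixed hidden sequence with a Gaussian null.

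**Keywords:** multiple testing, hidden Markov models, unknown null distribution, frequentist validity, least favourable prior

## 1. Introduction

### 1.1 Aim of the Paper

Let $X_1,\dots,X_N$ be independent given a binary sequence $\theta$, with $X_i$ of density $f_{\theta_i}$, and consider testing all the hypotheses $\theta_i=0$. Abraham, Castillo and Gassiat (2022), henceforth ACG, treat the case where $\theta$ is a Markov chain and its transition matrix $Q$ and both densities are unknown. They show that an empirical Bayes procedure asymptotically controls the FDR and has the power of the oracle.

Their FDR is averaged over $\theta$. In their Section 1.3 they propose, as further work, to regard the chain only as a prior describing the block structure of a fixed sequence. This leads to our question: *how much of the oracle power remains if false discoveries must be controlled at every fixed $\theta$?*

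The difficulty is that the Markov property is also what identifies the null. For instance, a positively correlated chain has the law of $(\eta_{i-1}\vee\eta_i\vee\chi_i)_i$, where $\eta$ is another chain and $\chi$ is independent i.i.d. noise. Mixing a little of $f_1$ into the null density turns the sites marked only by $\chi$ into true nulls, and leaves the law of the data unchanged. We show that there is a single worst relabelling of this kind, compute it, and prove that it accounts for the entire loss.

- Theorems 3 and 5 give the optimal limiting power at every stationary HMM with positive $Q$ of full rank, at all levels but one. The bound on power assumes only pointwise asymptotic validity. The matching procedure is valid in finite samples, uniformly over sequences and densities. If power is measured by the number of discoveries, the results cover every stationary ergodic prior that is neither i.i.d. nor periodic.
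- Theorem 7 gives the least favourable prior of such an HMM in closed form. Corollary 8 deduces that control of the false discovery proportion always has a cost, unless the oracle power is 0 or 1. For example, take $Q_{00}=0.8$, $Q_{11}=0.5$ and a Gaussian shift of any size. A procedure controlling this proportion at 5% then rejects nothing, with probability tending to one.
- The least favourable densities violate a signal strength condition of ACG. Theorem 9 shows that imposing this condition does not make their guarantee hold at fixed sequences. The FDR of their procedure tends to one along a subsequence, for a fixed sequence without isolated signals and a fixed pair of densities meeting all their assumptions. The same holds for any modification whose number of discoveries still diverges under their assumptions.

### 1.2 Context

*Multiple testing.* Thresholding posterior null probabilities in an HMM goes back to Sun and Cai (2009). Perrot-Dockès et al. (2021) give post hoc bounds within that model. Zhao and Sun (2023) obtain finite-sample FDR control with an HMM as a working model, using calibration data from the null. Castillo and Roquain (2020) prove frequentist validity of empirical Bayes testing for sparse sequences with a known null. Roquain and Verzelen (2022) determine when an unknown Gaussian null can be learned well enough, under sparsity.

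That the alternative is identified only up to a null component is classical (Genovese and Wasserman, 2004; Blanchard et al., 2010). This is the origin of the constant $\kappa$ below. Chi (2007) found critical levels caused by bounded likelihood ratios, whereas ours persist when the true ratio is unbounded. The gain from randomising the level under an FDR constraint is due to Heller and Rosset (2021) and Nie and Wu (2023).

*Hidden Markov models.* Nonparametric identifiability was proved by Gassiat et al. (2016). Abraham et al. (2023a,b) give minimax bounds as the model approaches independence, and Gassiat et al. (2023) study clustering. These works take the hidden sequence to be Markov. The obstruction studied here is present at every fixed HMM and does not vanish as $N$ grows.

*Denoising.* The work closest to ours in method is that of Gemelos et al. (2006), which builds on Weissman et al. (2005). They denoise a finite-alphabet sequence by optimising a sliding window rule against all channels compatible with the observed window frequencies. Our procedure adapts this idea to testing. Here one channel turns out to be worst for all rules at once, and it can be computed.

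The amount of symmetric noise removable from a symmetric binary chain was found by Gray (1970); see also Avram and Berger (1985). Theorem 7 solves an asymmetric problem of this type. Its special case $\kappa=0$ with positive correlation can also be deduced from Forsström et al. (2024, Theorem 3.1).

### 1.3 Setting

Let $\mu$ be Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$. To fix the labels we are given a Borel set $A$, and we let $\mathcal F$ be the set of pairs $g=(g_0,g_1)$ of densities with $\int_A(g_1-g_0)\,\mathrm d\mu>0$. No smoothness is assumed. For $\vartheta\in\{0,1\}^{\mathbb N}$, the $X_i$ are independent under $P_{\vartheta,g}$, with densities $g_{\vartheta_i}$.

A procedure is a sequence of possibly randomised maps $\varphi=\varphi(X_1,\dots,X_N)\in\{0,1\}^N$. With $|\varphi|=\sum_i\varphi_i$, set
$$\mathrm{FDP}_\vartheta(\varphi)=\frac{\sum_{i\le N}(1-\vartheta_i)\varphi_i}{1\vee|\varphi|},\qquad \mathrm{FDR}_{\vartheta,g}(\varphi)=E_{\vartheta,g}\,\mathrm{FDP}_\vartheta(\varphi).$$

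**Definition 1.** Let $t\in(0,1)$. A procedure is *FDP-valid* at level $t$ if $P_{\vartheta,g}(\mathrm{FDP}_\vartheta(\varphi)>t+\varepsilon)\to0$ for all $\vartheta$, all $g\in\mathcal F$ and all $\varepsilon>0$. It is *FDR-valid* at level $t$ if $\limsup_N\mathrm{FDR}_{\vartheta,g}(\varphi)\le t$ for all $\vartheta$ and all $g\in\mathcal F$.

Power is evaluated under the law $\Pi$ of $(\theta_i,X_i)_{i\in\mathbb Z}$, where $\theta$ has a prior $\nu$ and the emission pair is $f=(f_0,f_1)\in\mathcal F$. We write $E$ for its expectation, $\pi_j=\Pi(\theta_0=j)$, and
$$\mathrm{mTDR}(\varphi)=\frac{E\sum_{i\le N}\theta_i\varphi_i}{N\pi_1},\qquad \mathrm{mFDR}(\varphi)=\frac{E\sum_{i\le N}(1-\theta_i)\varphi_i}{E|\varphi|},$$
with $0/0=0$.

**Assumption A.** The prior $\nu$ is stationary, ergodic and not i.i.d., and there is no $n\ge1$ with $\theta_0=\theta_n$ almost surely.

**Assumption B.** The prior $\nu$ is a stationary Markov chain with all $Q_{jk}>0$ and $\rho:=\det Q\ne0$.

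Assumption B is the condition ACG place on the chain, and it implies Assumption A. Under either, $X=(X_i)_{i\in\mathbb Z}$ is ergodic. The number $\rho$ is the correlation of $\theta_0$ and $\theta_1$.

### 1.4 Outline of the Paper

Section 2 characterises the optimal power for general priors, and Section 3 evaluates it for Markov chains. Section 4 discusses the assumptions. The proofs are in Section 5, with auxiliary lemmas in Appendix A.

## 2. Optimal Power under Frequentist Control

### 2.1 The Least Favourable Prior

For $\alpha\in\mathbb R$ put $f_\alpha=(1-\alpha)f_0+\alpha f_1$. Let
$$\kappa=\max\{c\ge0:f_1\ge cf_0\ \mu\text{-a.e.}\}\in[0,1),\qquad v=1/(1-\kappa),$$
so that $v$ is the largest $\alpha$ for which $f_\alpha$ is a density. For $\alpha<\beta$ and $w\in\{0,1\}^n$ define
$$\nu_{\alpha,\beta}(w)=E\prod_{i=1}^n\frac{w_i(\theta_i-\alpha)+(1-w_i)(\beta-\theta_i)}{\beta-\alpha}.\tag{1}$$
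These weights are consistent and sum to one, but may be negative. Call $(\alpha,\beta)$ *admissible* if they are all nonnegative. They then define a stationary law on $\{0,1\}^{\mathbb Z}$. Finally, let $m_i=\Pi(\theta_i=1\mid X_j,\ j\ne i)$.

**Proposition 2.** *Grant Assumption A, and let $\alpha<\beta$ be such that $f_\alpha$ and $f_\beta$ are densities.*

*(a) A prior $\nu'$ with emission pair $(f_\alpha,f_\beta)$ gives $X$ the same law as $\Pi$ if and only if $(\alpha,\beta)$ is admissible and $\nu'=\nu_{\alpha,\beta}$. In that case $\alpha\le m_i\le\beta$ almost surely, and the posterior null probabilities given $X$ are*
$$\ell_i^{\alpha,\beta}=\frac{\beta-m_i}{\beta-\alpha}\,\frac{f_\alpha(X_i)}{f_{m_i}(X_i)}=1-\frac{m_i-\alpha}{\beta-\alpha}\,\frac{f_\beta(X_i)}{f_{m_i}(X_i)}.\tag{2}$$

*(b) There is a largest $u<v$ such that $(u,v)$ is admissible, and $0\le u<\pi_1$. If $(\alpha,\beta)$ is admissible, then $\ell_i^{\alpha,\beta}\le\ell_i^{u,v}$ almost surely.*

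We call $\nu^*=\nu_{u,v}$ and $g^*=(f_u,f_v)\in\mathcal F$ *least favourable*, and write $\Pi^*$ for the resulting law of $(\theta,X)$. Put
$$\ell_i=\ell_i^{0,1},\qquad \ell_i^*=\ell_i^{u,v},\qquad t_*=\operatorname{ess\,inf}\ell_0^*.$$
The $\ell_i$ are the limiting $\ell$-values of ACG. Note that $t_*\le E\ell_0^*=(v-\pi_1)/(v-u)<1$.

### 2.2 A Bound on the Power

For $s\in[0,1]$, with suprema over measurable $\psi=\psi(X)\in[0,1]$, define
$$\begin{aligned}T(s)&=\sup\{E[(1-\ell_0)\psi]/\pi_1:\ E[(\ell_0-s)\psi]\le0\},\\ T^*(s)&=\sup\{E[(1-\ell_0)\psi]/\pi_1:\ E[(\ell_0^*-s)\psi]\le0\},\\ R^*(s)&=\sup\{E\psi:\ E[(\ell_0^*-s)\psi]\le0\}.\end{aligned}$$
Thus $T$ is the limiting oracle power. In $T^*$, true discoveries are counted under $\Pi$ and false ones under $\Pi^*$. A bar denotes the least concave majorant on $[0,1]$.

**Theorem 3.** *Grant Assumption A. If $\varphi$ is FDP-valid at level $t$, then*
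$$\limsup_N\mathrm{mTDR}(\varphi)\le T^*(t),\qquad\limsup_NE|\varphi|/N\le R^*(t).$$
*If $\varphi$ is FDR-valid at level $t$, the same bounds hold with $\overline{T^*}(t)$ and $\overline{R^*}(t)$.*

The proof uses validity only at the pair $g^*$, and allows $\varphi$ to depend on $\nu$ and $f$.

### 2.3 A Procedure Attaining the Bound

Fix successively finer finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathbb R$ that generate the Borel sets, with $A$ a union of cells of $\mathcal P_1$. For $1\le k<N/2$ let
$$\mathcal Y=\mathcal P_k^{\{-k,\dots,k\}},\qquad N'=N-2k,\qquad\Delta=\sqrt{\frac{2(4k+1)|\mathcal Y|}{N'}}+\frac{(2k+1)\sqrt{2N\log N}}{N'}.$$
Take $k=k_N\to\infty$ so slowly that $k\Delta\to0$. For $k<i\le N-k$, let $Y_i\in\mathcal Y$ list the cells containing $X_{i-k},\dots,X_{i+k}$, and let $\hat p$ be the empirical law of the $Y_i$. For $B\subset\mathcal Y$, the rule $\varphi^B$ rejects those $i$ with $Y_i\in B$.

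Given a law $\sigma$ on $\{0,1\}^{\{-k,\dots,k\}}$ and a pair $G=(G_0,G_1)$ of laws on $\mathcal P_k$, set
$$J_{\sigma,G}(j,y)=\sum_{w:\,w_0=j}\sigma(w)\prod_{|r|\le k}G_{w_r}(y_r),\qquad p_{\sigma,G}(y)=J_{\sigma,G}(0,y)+J_{\sigma,G}(1,y).$$
Let $\mathcal K$ be the set of $(\sigma,G)$ with $G_1(A)\ge G_0(A)$ and $\|\hat p-p_{\sigma,G}\|_1\le\Delta$. Our bound on the FDP of $\varphi^B$ is
$$\hat q(B)=1\wedge\frac{\Delta+\sup_{\mathcal K}J_{\sigma,G}(0,B)}{\hat p(B)},$$
where $\sup\emptyset=0$, and $\hat q(B)=0$ if $\hat p(B)=0$.

We choose $B$ using one of two scores. The *count score* is $\Omega(B)=\hat p(B)$. The *Markov score* is $\Omega(B)=J_{\hat\sigma,\hat G}(1,B)$, where $(\hat\sigma,\hat G)$ minimises $\|\hat p-p_{\sigma,G}\|_1$ over stationary Markov laws $\sigma$ and pairs with $G_1(A)\ge G_0(A)$.

**Definition 4.** Let $N\ge1/t$. The procedure $\hat\varphi$ is $\varphi^B$ for a set $B$ maximising $\Omega(B)$ subject to $\hat q(B)\le t$. The procedure $\tilde\varphi$ is $\varphi^B$ for a random $B$, whose law maximises the mean of $\Omega(B)$ subject to the mean of $\hat q(B)$ being at most $t-1/N$.

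All these choices are measurable, since $\hat p$ takes finitely many values.

**Theorem 5.** *(a) For either score, every $N\ge1/t$ with $N>2k$, every $\vartheta$ and every $g\in\mathcal F$,*
$$P_{\vartheta,g}(\mathrm{FDP}_\vartheta(\hat\varphi)>t)\le1/N,\qquad\mathrm{FDR}_{\vartheta,g}(\tilde\varphi)\le t.$$

*(b) Grant Assumption B and let $t\ne t_*$. With the Markov score, $\mathrm{mTDR}(\hat\varphi)\to T^*(t)$ and $\mathrm{mTDR}(\tilde\varphi)\to\overline{T^*}(t)$.*

*(c) Grant Assumption A and let $t\ne t_*$. With the count score, $E|\hat\varphi|/N\to R^*(t)$ and $E|\tilde\varphi|/N\to\overline{R^*}(t)$.*

For some block structures nothing is lost, although the procedure knows neither the prior nor the densities.

**Corollary 6.** *Grant Assumption A, and suppose that $\kappa=0$ and $\nu(010)=0<\nu(000)$. Then $\ell_i^*=\ell_i$. For $t<\pi_0$ with $t\ne t_*$, the procedure $\hat\varphi$ with the count score satisfies $\mathrm{mTDR}(\hat\varphi)\to T(t)$.*

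## 3. The Least Favourable Prior of a Markov Chain

A chain satisfying Assumption B has isolated signals, so Corollary 6 does not apply to it. Write
$$a=Q_{00},\qquad d=Q_{11},\qquad b=\sqrt{Q_{01}Q_{10}},\qquad h=\frac{a-\kappa d+\sqrt{(a-\kappa d)^2+4\kappa b^2}}{2b},$$
so that $\rho=ad-b^2$.

**Theorem 7.** *Grant Assumption B. Then $u=z/(1+z)>0$, where*
$$z=\begin{cases}\min(h^{-2},\,d/a)&\text{if }\rho>0,\\[2pt] d^2/(b+\sqrt{-\rho})^2&\text{if }\rho<0.\end{cases}$$
*If $\rho>0$ and $\kappa=0$, then $z=Q_{01}Q_{10}/Q_{00}^2$ and $\nu^*$ is the law of $(\eta_{i-1}\vee\eta_i)_i$. Here $\eta$ is the stationary binary chain with correlation $\rho$ and $P(\eta_0=0)=\pi_0/Q_{00}$.*

In this last case, (2) gives $\ell_i^*=\ell_i\,(1+zf_1(X_i)/f_0(X_i))$ wherever $f_0(X_i)>0$. So however extreme $X_i$ is, it cannot drive $\ell_i^*$ to zero.

**Corollary 8.** *Grant Assumption B.*

*(a) We have $t_*>0$. For $t<t_*$, an FDP-valid procedure satisfies $\Pi(|\varphi|\ge1)\to0$, and an FDR-valid one satisfies $\limsup\Pi(|\varphi|\ge1)\le t/t_*$. If $\rho>0$, $\kappa=0$ and $\mu(f_1>Mf_0)>0$ for every $M$, then*
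$$t_*=\Big(\frac{Q_{01}Q_{10}}{Q_{00}Q_{11}}\Big)^2.$$

*(b) We have $T^*(t)<T(t)$ whenever $0<T(t)<1$.*

*(c) Suppose that the distribution function of $\ell_0$ is continuous and strictly increasing on $[0,1]$, and that $t<\pi_0$. Define $\lambda\in(t,1)$ by $E[\ell_0\mid\ell_0<\lambda]=t$. If $\limsup\mathrm{mFDR}(\varphi)\le t$ and $\liminf\mathrm{mTDR}(\varphi)\ge T(t)$, then, in $\Pi^*$-probability,*
$$\mathrm{FDP}_\theta(\varphi)\to E[\ell_0^*\mid\ell_0<\lambda]>t.$$

Part (c) applies to the procedure of ACG under the assumptions of their optimality theorem. It shows that a procedure with their guarantees at even one such HMM is valid in neither sense of Definition 1.

ACG assume that $f_1/f_0$ tends to infinity at some point, whereas $f_v/f_u\le v/u$. The next result stays within their assumptions. Let $\mu$ be Lebesgue measure. Call a pair *regular* if both densities are positive Schwartz functions and $f_1/f_0$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Regular pairs belong to $\mathcal F$ for $A=(0,\infty)$.

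Let $\mathcal H_0$ be the set of HMMs satisfying Assumption B with $\rho>0$, $\pi_0>\pi_1$ and a regular emission pair. The results of ACG apply throughout $\mathcal H_0$, where their procedure makes a number of discoveries of order $N$.

**Theorem 9.** *Suppose that $|\varphi|\to\infty$ in probability under every HMM in $\mathcal H_0$. Then there exist a regular pair $g$, with $g_0$ the standard normal density, and a sequence $\vartheta$ not containing the pattern $010$, such that*
$$\limsup_N\mathrm{FDR}_{\vartheta,g}(\varphi)=1.$$

## 4. Discussion

### 4.1 The Role of the Assumptions

*A known null.* Suppose that $f_0$ is known, so that validity is required only when $g_0=f_0$. Add the corresponding constraint on $G_0$ to $\mathcal K$. The proofs of Theorems 3 and 5 then apply with $u$ replaced by $0$, since the constraint forces $\alpha=0$ in Lemma 11. If $\kappa=0$, no power is lost. In that case the loss arises only when an unknown null and a fixed sequence are combined.

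*Signal strength.* Let $\mu$ be Lebesgue measure, and suppose that $f_1/f_0\to\infty$ from one side at $x^*$. Set $f_u$ to zero on a one-sided neighbourhood of $x^*$ of mass at most $N^{-2}$, and renormalise. This gives $g^*$ the same property, and changes the law of the sample by $O(1/N)$ in total variation. Theorem 3 therefore also applies to procedures valid *uniformly* over the pairs with this property.

If validity is required only pair by pair in that class, Theorem 9 applies. In that setting we do not claim a loss at each individual HMM with $\kappa=0$. Nor do we claim one under a quantitative signal strength bound, as in Section 4.3 of ACG.

### 4.2 Estimation and Open Questions

*Estimation.* The laws $\Pi$ and $\Pi^*$ generate the same data, with null densities differing by $u(f_1-f_0)$. So the supremum norm guarantees of ACG cannot hold for both. When $\rho>0$ and $\kappa=0$, the law $\Pi^*$ is a three-state HMM with emissions $(f_u,f_1,f_1)$. Two of these coincide, so there is no conflict with identifiability theory.

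*Rates and computation.* The procedure of Definition 4 serves to show that Theorem 3 is sharp. We have not studied its computational cost, its rate of convergence, or the level $t=t_*$.

## 5. Proofs

### 5.1 Proofs: The Bound on the Power

**Proof of Proposition 2.** (a) Put $g=(f_\alpha,f_\beta)$. For $j=0,1$,
$$f_j=\frac{\beta-j}{\beta-\alpha}\,g_0+\frac{j-\alpha}{\beta-\alpha}\,g_1.$$
Hence $n$ consecutive observations have density $\sum_w\nu_{\alpha,\beta}(w)\,g_{w_1}\otimes\dots\otimes g_{w_n}$ under $\Pi$. These $2^n$ products are linearly independent, which proves the equivalence.

Let $m_i'$ be the analogue of $m_i$ in the model $(\nu_{\alpha,\beta},g)$. The conditional density of $X_i$ given the other observations is both $f_{m_i}$ and $(1-m_i')f_\alpha+m_i'f_\beta$. Therefore $m_i'=(m_i-\alpha)/(\beta-\alpha)$. This gives $\alpha\le m_i\le\beta$, and (2) is Bayes' formula.

(b) If $\alpha'\le\alpha<\beta\le\beta'$, then $x-\alpha'$ and $\beta'-x$ are nonnegative combinations of $x-\alpha$ and $\beta-x$. By (1), admissibility of $(\alpha,\beta)$ thus implies that of $(\alpha',\beta')$. In particular $(0,v)$ is admissible.

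Admissibility of $(\alpha,v)$ is a closed condition, and the word $w=1$ forces $\alpha\le\pi_1$. So $u$ exists and lies in $[0,\pi_1]$. If $u=\pi_1$, then $\nu_{u,v}$ is concentrated on the zero sequence and $X$ is i.i.d. By (a), $\theta$ would then be i.i.d., which is excluded.

An admissible pair with $f_\beta\ge0$ has $\beta\le v$, and hence $\alpha\le u$. The first expression in (2) is nondecreasing in $\beta$, because $m_i\ge\alpha$. The second, at $\beta=v$, is nondecreasing in $\alpha$, because $m_i\le v$. Thus $\ell_i^{\alpha,\beta}\le\ell_i^{\alpha,v}\le\ell_i^{u,v}$. ∎

The next lemma shows that the number of false discoveries of any procedure is close to its posterior mean. It needs no mixing condition, which matters because $\nu^*$ is only known to be stationary. The argument is in the spirit of observability arguments in filtering (see Rebeschini and van Handel, 2015).

**Lemma 10.** *For any procedure, $N^{-1}\sum_{i\le N}(1-\theta_i-\ell_i^*)\varphi_i\to0$ in $L^2(\Pi^*)$.*

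*Proof.* We work under $\Pi^*$, and write $g=g^*$ and $g_m=(1-m)g_0+mg_1$. The second moment is at most $N^{-2}\sum_{i,j}E^*|\mathrm{Cov}(\theta_i,\theta_j\mid X)|$. By stationarity it suffices to show that $E^*|\mathrm{Cov}(\theta_0,\theta_j\mid X)|\to0$ as $j\to\infty$.

Let $\mathcal X_j=\sigma(X_i:i\ne j)$. Let $W$ be the $2\times2$ table of the conditional law of $(\theta_0,\theta_j)$ given $\mathcal X_j$, and let $m=E^*[\theta_j\mid\mathcal X_j]$. The covariance of two binary variables is the determinant of their table. Conditioning also on $X_j=x$ multiplies the columns of $W$ by $g_0(x)/g_m(x)$ and $g_1(x)/g_m(x)$. Since $g_0g_1\le g_mg_{1-m}$,
$$E^*\big[|\mathrm{Cov}(\theta_0,\theta_j\mid X)|\ \big|\ \mathcal X_j\big]=|\det W|\int_{\{g_m>0\}}\frac{g_0g_1}{g_m}\,\mathrm d\mu\le|\det W|.$$
With $\delta=\int_A(g_1-g_0)\,\mathrm d\mu>0$, we also have
$$\delta\det W=\mathrm{Cov}(\theta_0,\mathbb 1_A(X_j)\mid\mathcal X_j)=E^*\big[(E^*[\theta_0\mid X]-E^*[\theta_0\mid\mathcal X_j])\mathbb 1_A(X_j)\ \big|\ \mathcal X_j\big].$$
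As $\mathcal X_j$ contains $\sigma(X_i:|i|<j)$, it follows that
$$\delta\,E^*|\det W|\le\big\|E^*[\theta_0\mid X]-E^*[\theta_0\mid X_i,\ |i|<j]\big\|_{L^2}.$$
The right side tends to zero by martingale convergence. ∎

To treat both measures of power together, let $(\omega_i,V)$ denote either $((1-\ell_i)/\pi_1,\,T^*)$ or $(1,R^*)$. Extend $V$ and $\bar V$ by the constant $V(1)$ to $s>1$.

**Proof of Theorem 3.** The functions $\psi$ form a convex weak-$*$ compact set, so the minimax theorem gives
$$V(s)=\inf_{\gamma\ge0}E[\omega_0-\gamma(\ell_0^*-s)]_+.$$
Thus $V$ is nondecreasing and upper semicontinuous, hence right-continuous.

Let $U_N=N^{-1}\sum_{i\le N}\omega_i\varphi_i$. This variable is bounded and has the same law under $\Pi$ and $\Pi^*$. Its mean is the quantity to be bounded. For $\gamma\ge0$,
$$U_N\le\frac1N\sum_{i\le N}[\omega_i-\gamma(\ell_i^*-s)]_++\frac\gamma N\sum_{i\le N}(\ell_i^*-s)\varphi_i.$$
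The first term converges to its mean by the ergodic theorem. On $\{\mathrm{FDP}_\theta\le s\}$ we have $\sum_i(1-\theta_i-s)\varphi_i\le0$, so by Lemma 10 the second term is at most $o_p(1)$ there. Hence, for all $s\ge0$ and $\varepsilon>0$,
$$\Pi^*\big(\mathrm{FDP}_\theta\le s,\ U_N>V(s)+\varepsilon\big)\to0.\tag{3}$$

If $\varphi$ is FDP-valid, dominated convergence gives $\Pi^*(\mathrm{FDP}_\theta\le t+\varepsilon)\to1$. So $\limsup EU_N\le V(t+\varepsilon)+\varepsilon$, and we let $\varepsilon\downarrow0$.

If $\varphi$ is FDR-valid, Fatou's lemma gives $\limsup E^*\mathrm{FDP}_\theta\le t$. Apply (3) with $s=1/n,2/n,\dots,1$. With $\Pi^*$-probability tending to one, $U_N\le\bar V(\mathrm{FDP}_\theta+1/n)+\varepsilon$. The function $\bar V$ is concave, nondecreasing and continuous on $(0,\infty)$. Jensen's inequality gives $\limsup EU_N\le\bar V(t+1/n)+\varepsilon$, and the result follows. ∎

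### 5.2 Proofs: Attaining the Bound

Let $\hat J$ be the empirical law of the pairs $(\theta_i,Y_i)$, $k<i\le N-k$, with $\vartheta$ in place of $\theta$ under $P_{\vartheta,g}$. A *cylinder* is an event determined, for some $r$, by the cells of $\mathcal P_r$ containing $X_{-r},\dots,X_r$. Once $k\ge r$ we identify it with a subset of $\mathcal Y$. We write $F_\alpha=f_\alpha\mu$.

**Lemma 11.** *Grant Assumption A. Almost surely, for every cylinder $B$, we have $\hat p(B)\to\Pi(B)$ and*
$$\limsup_N\ \sup_{\mathcal K}J_{\sigma,G}(0,B)\le E[\ell_0^*\mathbb 1_B].$$

*Proof.* There are countably many cylinders, so the first claim is the ergodic theorem. Fix a realisation for which it holds. Take $(\sigma^N,G^N)\in\mathcal K$ along a subsequence realising the upper limit; if $\mathcal K$ is eventually empty there is nothing to prove.

Let $\mathcal C$ be the countable algebra generated by the partitions. Along a further subsequence, $\sigma^N$ converges on every finite window to a law $\nu'$ on $\{0,1\}^{\mathbb Z}$, and $G_j^N(C)\to G_j(C)$ for all $C\in\mathcal C$. Since $\Delta\to0$, for finite $I\subset\mathbb Z$ and $C_r\in\mathcal C$,
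$$\int\prod_{r\in I}G_{w_r}(C_r)\,\nu'(\mathrm dw)=E\prod_{r\in I}F_{\theta_r}(C_r).\tag{4}$$
Centring each factor, with $\bar w_r=\int w_r\,\mathrm d\nu'$, gives
$$\int\prod_{r\in I}(w_r-\bar w_r)\,\mathrm d\nu'\ \prod_{r\in I}(G_1-G_0)(C_r)=E\Big[\prod_{r\in I}(\theta_r-\pi_1)\Big]\prod_{r\in I}(F_1-F_0)(C_r).$$
As $\theta$ is not i.i.d., the expectation on the right is nonzero for some nonempty $I$. Taking every $C_r=A$ shows that $(G_1-G_0)(A)$ is nonzero, hence positive. Varying one $C_r$ then gives $G_1-G_0=c(F_1-F_0)$ on $\mathcal C$, with $c>0$.

By (4) with $I=\{0\}$, it follows that $(G_0,G_1)=(F_\alpha,F_\beta)$ on $\mathcal C$ for some $\alpha<\beta$. A finite signed measure that is nonnegative on a generating algebra is nonnegative, so $f_\alpha$ and $f_\beta$ are densities. By (4), Proposition 2 applies. The limit of $J_{\sigma^N,G^N}(0,B)$ is therefore $E[\ell_0^{\alpha,\beta}\mathbb 1_B]\le E[\ell_0^*\mathbb 1_B]$. ∎

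**Proof of Theorem 5.** (a) Let $\sigma$ be the empirical law of the windows of $\vartheta$, and let $G$ be the cell probabilities of $g$. By Lemma 12, $\|\hat J-J_{\sigma,G}\|_1\le\Delta$ with probability at least $1-1/N$. On this event $(\sigma,G)\in\mathcal K$, so
$$\mathrm{FDP}_\vartheta(\varphi^B)=\hat J(0,B)/\hat p(B)\le\hat q(B)\quad\text{for all }B\subset\mathcal Y.$$
Both claims follow.

(b, c) By (a) and Theorem 3, only the lower limits need proof. Divide the Markov score by $\pi_1$, which does not change the procedures. Then:

- $\Omega(B)\to E[\omega_0\mathbb 1_B]$ in probability, for each cylinder $B$.
- Uniformly in $B\subset\mathcal Y$, the score is within $o_p(1)$ of the realised gain of $\varphi^B$. This gain is $\sum_i\theta_i\varphi_i^B/(N\pi_1)$ in (b), and $|\varphi^B|/N$ in (c).

These facts follow from Lemma 14 for the Markov score and from Lemma 11 for the count score.

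Fix $\varepsilon>0$ and $s\in[0,1]\setminus\{t_*\}$. There is a cylinder $B_s$ with $E[\omega_0\mathbb 1_{B_s}]\ge V(s)-\varepsilon$ such that, almost surely, $\hat q(B_s)\le s$ eventually. For $s>t_*$ this follows from Lemmas 11 and 13. For $s<t_*$ we have $V(s)=0$ and take $B_s=\emptyset$. Comparison with $B_t$ shows that the gain of $\hat\varphi$ is at least $V(t)-\varepsilon-o_p(1)$.

For $\tilde\varphi$, continuity of $\bar V$ at $t$ provides $p,s_1,s_2\in[0,1]$ with
$$ps_1+(1-p)s_2<t,\qquad pV(s_1)+(1-p)V(s_2)\ge\bar V(t)-\varepsilon.$$
As $t_*<1$, we may increase $s_1,s_2$ slightly so that neither equals $t_*$. The corresponding mixture of $B_{s_1}$ and $B_{s_2}$ is then eventually feasible. So the gain of $\tilde\varphi$, averaged over its randomisation, is at least $\bar V(t)-2\varepsilon-o_p(1)$. Gains are bounded, so we may take expectations. ∎

**Proof of Corollary 6.** Here $v=1$. For $0<\alpha<1$ we have $(1-\alpha)^3\nu_{\alpha,1}(010)=-\alpha\nu(000)<0$. So $u=0$, $\ell_i^*=\ell_i$ and $T^*=T$.

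Since $t<\pi_0$, any $\psi$ feasible for $T(t)$ can be increased until $E[(\ell_0-t)\psi]=0$. Then $E[(1-\ell_0)\psi]=(1-t)E\psi$, which shows that $\pi_1T(t)\le(1-t)R^*(t)$. Theorem 5(a, c) gives $\liminf\pi_1\mathrm{mTDR}(\hat\varphi)\ge(1-t)R^*(t)$. Theorem 3 gives the matching upper limit. ∎

### 5.3 Proofs: The Markov Case

**Proof of Theorem 7.** Let $0<\alpha<1$ and $\zeta=\alpha/(1-\alpha)$. Define
$$S=\begin{pmatrix}a&b\\b&d\end{pmatrix},\quad e=\begin{pmatrix}\sqrt{\pi_0}\\\sqrt{\pi_1}\end{pmatrix},\quad D_0=\mathrm{diag}(1,\kappa),\quad D_1=\mathrm{diag}(-\zeta,1),\quad M_j=SD_j.$$
Then $S=\mathrm{diag}(e)\,Q\,\mathrm{diag}(e)^{-1}$, so $Se=e$ and $S^n\to ee^\top$. By (1), $\nu_{\alpha,v}(w)$ is a positive multiple of
$$Z(w)=e^\top M_{w_1}\cdots M_{w_n}e.$$
With $\tau=d-\zeta a$, the Cayley–Hamilton theorem gives
$$M_1^2=\tau M_1+\zeta\rho\,\mathrm{Id}.\tag{5}$$
We show that admissibility of $(\alpha,v)$ forces $\zeta\le z$, and that it holds for $\zeta=z$.

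*Necessity for $\rho<0$.* Put $Z_n=Z(1^n)$, with $Z_0=1$. By (5), $Z_{n+1}=\tau Z_n-\zeta|\rho|Z_{n-1}$. If all $Z_n$ are nonnegative, then all are positive, since a first zero would be followed by a negative term. The ratios $x_n=Z_{n+1}/Z_n$ satisfy $\tau=x_n+\zeta|\rho|/x_{n-1}$. Summing,
$$n\tau\ge\sum_{i=1}^{n-1}\big(x_i+\zeta|\rho|/x_i\big)\ge2(n-1)\sqrt{\zeta|\rho|}.$$
Thus $d-\zeta a\ge2\sqrt{\zeta|\rho|}$. This is equivalent to $\zeta\le z$, with equality in one exactly when there is equality in the other.

*Necessity for $\rho>0$.* The matrix $M_1$ has eigenvalues $r_+>0>r_-$, and $Z_n=c_+r_+^n+c_-r_-^n$. Since $Z_0Z_2-Z_1^2=(1+\zeta)^2\pi_0\pi_1\rho\ne0$, we have $c_-\ne0$. Nonnegativity of all $Z_n$ therefore requires $|r_-|\le r_+$. This means $\tau\ge0$, that is, $\zeta\le d/a$.

Next, $M_0$ has eigenvalues $r_0>r_1\ge0$. The vector $\xi=(h,1)^\top$ is a right eigenvector for $r_0$, and by symmetry of $S$, $\xi^\top D_0$ is a left eigenvector. Hence
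$$M_0=r_1\mathrm{Id}+c\,\xi\xi^\top D_0\quad\text{for some }c>0,\tag{6}$$
and $r_0^{-n}M_0^ne$ converges to a positive multiple of $\xi$. Since $Z(0^n10^n)=(M_0^ne)^\top D_1(M_0^ne)$, admissibility requires $\xi^\top D_1\xi=1-\zeta h^2\ge0$.

*Sufficiency.* Let $\zeta=z$. It is enough to find a closed convex cone $\Gamma$ in the closed upper half-plane that contains a nonzero nonnegative vector and is invariant under $M_0$ and $M_1$. Indeed,
$$(1+\kappa z)S=(1+z)M_0+(1-\kappa)M_1,$$
so $\Gamma$ is then invariant under $S$, and hence under $ee^\top$. This forces $e\in\Gamma$ and $e^\top\Gamma\subset[0,\infty)$, and so $Z(w)\ge0$ for all $w$.

If $\rho<0$, then $M_1$ has the double eigenvalue $\tau/2>0$, with eigenvector $(h',1)^\top$, where $h'=2b/(d+za)$. Let $\Gamma$ be generated by this vector and $(0,1)^\top$. Since $h'>b/d>a/b$, the cone contains both columns of $S$. It therefore contains $M_0\Gamma$ and $M_1(0,1)^\top=(b,d)^\top$, and so is invariant.

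If $\rho>0$, let $\Gamma$ be generated by $\xi$ and $\xi'=M_1\xi$. By (5) and (6),
$$M_0\xi=r_0\xi,\qquad M_1\xi'=\tau\xi'+z\rho\,\xi,\qquad M_0\xi'=r_1\xi'+cr_0(1-zh^2)\xi.$$
All the coefficients are nonnegative, so $\Gamma$ is invariant. The second coordinate of $\xi'$ is $d-zbh$. It is positive because $z\le h^{-1}\sqrt{d/a}$ and $b<\sqrt{ad}$.

*The case $\rho>0$, $\kappa=0$.* Here $h=a/b$ and $z=b^2/a^2$. Put $q_n=(Q^n)_{00}=\pi_0+\pi_1\rho^n$, so that $1-u=q_1^2/q_2$. Let $I\subset\mathbb Z$ be finite, with successive gaps $n_1,\dots,n_r$. By (1), the $\nu^*$-probability of vanishing on $I$ is
$$(q_2/q_1^2)^{r+1}\,\pi_0\prod_jq_{n_j}.$$
The chain $\eta$ has return probabilities $\tilde q_n=q_{n+1}/q_1$. It therefore vanishes on $I\cup(I-1)$ with probability $(\pi_0/q_1)\,\tilde q_1\prod_j(\tilde q_{n_j-1}\tilde q_1)$, which is the same number. These probabilities determine the law. ∎

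**Proof of Corollary 8.** The variable $m_0$ is a conditional mean of $\Pi(\theta_0=1\mid\theta_{-1},\theta_1)$. So it lies between the extreme values $\underline m>0$ and $\bar m<1$ of the latter. Since $f_v\le vf_1$, (2) gives
$$1-\ell_0^*\le\Big(1-\frac{u(v-m_0)}{m_0(v-u)}\Big)(1-\ell_0).\tag{7}$$
As $u>0$, it follows that $\ell_0^*>\ell_0$ on $\{\ell_0<1\}$, and that
$$t_*\ge\frac{u(v-\bar m)}{\bar m(v-u)}>0.\tag{8}$$

(a) Conditioning on $X$ gives $E^*\mathrm{FDP}_\theta\ge t_*\Pi(|\varphi|\ge1)$. For an FDR-valid procedure the left side is at most $t+o(1)$. For an FDP-valid one it is at most $(t+\varepsilon)\Pi(|\varphi|\ge1)+o(1)$. Both claims follow.

If $\rho>0$, then $\bar m$ is attained at $\theta_{-1}=\theta_1=1$, and $\bar m/(1-\bar m)=d^2/b^2$. If also $\kappa=0$, the bound in (8) equals $b^4/(ad)^2$. To see that it is sharp, consider the event that $X_{-1},X_0,X_1$ all lie in $\{f_1>Mf_0\}$, which has positive probability. On it, Bayes' formula gives $\Pi(\theta_j=0\mid X_i,\ i\ne0)\le1/(M\underline m)$ for $j=\pm1$. As $M\to\infty$ we thus have $m_0\to\bar m$ and $f_u(X_0)/f_{m_0}(X_0)\to u/\bar m$, uniformly on the event. By (2), $\ell_0^*$ approaches the bound.

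(b) Suppose that $T^*(t)=T(t)\in(0,1)$, and let $\psi$ attain $T^*(t)$; it exists by weak-$*$ compactness. Then $E[(1-\ell_0)\psi]>0$, so (7) gives $E[(\ell_0-t)\psi]<0$. For small $\varepsilon$, the function $\psi+\varepsilon(1-\psi)$ is feasible for $T(t)$ and has strictly greater power, a contradiction.

(c) Put $\psi_i=\mathbb 1\{\ell_i<\lambda\}$. Multiply the identity
$$(1-t)(\lambda-\ell_i)=(\lambda-t)(1-\ell_i)-(1-\lambda)(\ell_i-t)$$
by $\psi_i-\varphi_i$ and average. Since $E[(\ell_i-t)\psi_i]=0$, we obtain
$$\frac{1-t}N\sum_{i\le N}E\big[|\lambda-\ell_i|\,|\psi_i-\varphi_i|\big]\le(\lambda-t)\pi_1\big(T(t)-\mathrm{mTDR}(\varphi)\big)+(1-\lambda)\frac{E|\varphi|}N\big(\mathrm{mFDR}(\varphi)-t\big).$$
The upper limit of the right side is at most zero. As $\ell_0$ has no atom at $\lambda$, it follows that $N^{-1}\sum_iE|\psi_i-\varphi_i|\to0$. By Lemma 10 and the ergodic theorem, $\mathrm{FDP}_\theta(\varphi)\to E[\ell_0^*\psi_0]/E\psi_0$ in $\Pi^*$-probability. This exceeds $t$ by (7). ∎

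**Proof of Theorem 9.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We construct HMMs in $\mathcal H_0$ whose least favourable null is $\phi$, whose least favourable alternatives converge rapidly, and whose critical levels tend to one.

Set $N_0=0$. Suppose that $c_1,\dots,c_{j-1}$ and a word $(\vartheta_i)_{i\le N_{j-1}}$ avoiding $010$ have been chosen.

*The $j$th model.* Choose $c_j\ge j$ so large that
$$\varepsilon_j:=\int\Phi(x-c_j)\phi(x)\,\mathrm dx\le2^{-j-1}/(1+N_{j-1}).$$
Put $\Psi_j=\sum_{i\le j}\Phi(\cdot-c_i)$, $\bar\varepsilon_j=\sum_{i\le j}\varepsilon_i$ and $u_j=\bar\varepsilon_j/j<1/2$. Define
$$f_0^{(j)}=\frac{(1-\Psi_j/j)\,\phi}{1-u_j},\qquad f_1^{(j)}=\frac{\Psi_j\,\phi}{\bar\varepsilon_j}.$$
This pair is regular, so $\kappa=0$. It satisfies $(1-u_j)f_0^{(j)}+u_jf_1^{(j)}=\phi$.

For $p>u_j$, take $Q_{01}=p$ and $Q_{10}=u_j(1-p)^2/((1-u_j)p)$. Then $\rho>0$, and Theorem 7 gives $u=u_j$ and $g^*=(\phi,f_1^{(j)})$. As $p\downarrow u_j$, we have $\pi_1\to u_j$ and, by Corollary 8, $t_*\to1$. Fix $p$ such that $\pi_1<1/2$ and $t_*>1-1/j$. The resulting HMM belongs to $\mathcal H_0$.

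*Extending the sequence.* Append $11$ to the current word, so that it has length $n=N_{j-1}+2$. Draw $\theta$ from $\nu^*$, overwrite $\theta_1,\dots,\theta_n$ by this word, and generate observations from $g^*$. Call the resulting law $\tilde\Pi$. By Theorem 7, $(\theta_i)_{i\ge1}$ almost surely avoids $010$.

Under $\tilde\Pi$, the observations $(X_i)_{i>n}$ have their HMM law and are independent of $X_1,\dots,X_n$. All densities are positive, so the law of $(X_i)_{i\ge1}$ is absolutely continuous with respect to its HMM law. Hence $|\varphi|\to\infty$ in $\tilde\Pi$-probability. Also, for $i>n$,
$$\tilde\Pi(\theta_i=0\mid X_1,\dots,X_N)=\Pi^*(\theta_i=0\mid X_{n+1},\dots,X_N)\ge t_*.$$
Therefore
$$\tilde E\,\mathrm{FDP}_\theta(\varphi)\ge t_*\,\tilde E\,\frac{(|\varphi|-n)_+}{1\vee|\varphi|}\to t_*.$$
So there exist $N_j>n$ and an extension $(\vartheta_i)_{i\le N_j}$ avoiding $010$ whose FDR, at sample size $N_j$ and under the pair $(\phi,f_1^{(j)})$, exceeds $1-1/j$.

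*The limit.* This defines $\vartheta$. Let $g=(\phi,\Psi_\infty\phi/\bar\varepsilon_\infty)$. Because $c_j\ge j$, the function $\Psi_\infty$ is smooth and increases strictly from $0$ to $\infty$, and it and each of its derivatives grow at most linearly. So $g$ is regular.

The total variation distance between $g_1$ and $f_1^{(j)}$ is at most $(\bar\varepsilon_\infty-\bar\varepsilon_j)/\bar\varepsilon_\infty\le2^{-j}/(N_j\varepsilon_1)$. At sample size $N_j$ we therefore have
$$\mathrm{FDR}_{\vartheta,g}(\varphi)\ge1-1/j-2^{-j}/\varepsilon_1,$$
which tends to one. ∎

## Appendix A. Auxiliary Results for Theorem 5

**Lemma 12.** *Let $\sigma$ be the empirical law of the windows $(\vartheta_{i-k},\dots,\vartheta_{i+k})$, $k<i\le N-k$, and let $G$ be the cell probabilities of $g$. Then $P_{\vartheta,g}(\|\hat J-J_{\sigma,G}\|_1>\Delta)\le1/N$.*

*Proof.* The mean of $\hat J$ is $J_{\sigma,G}$. Windows whose centres are more than $2k$ apart are independent, so $\mathrm{Var}\,\hat J(j,y)\le(4k+1)J_{\sigma,G}(j,y)/N'$. By Cauchy–Schwarz, the mean of $\|\hat J-J_{\sigma,G}\|_1$ is at most the first term of $\Delta$.

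Changing one observation changes this norm by at most $c=2(2k+1)/N'$. By McDiarmid's inequality, the norm exceeds its mean by $x$ with probability at most $\exp(-2x^2/(Nc^2))$. Take for $x$ the second term of $\Delta$. ∎

**Lemma 13.** *Grant Assumption A. For $s>t_*$ and $\varepsilon>0$, there is a cylinder $B$ with $E[(\ell_0^*-s)\mathbb 1_B]<0$ and $E[\omega_0\mathbb 1_B]>V(s)-\varepsilon$.*

*Proof.* Mix a maximiser for $V(s)$ with $\mathbb 1\{\ell_0^*<s\}$, giving the latter a small weight. The resulting $\psi$ satisfies both strict inequalities.

The law of $X$ has no atom. Otherwise, being ergodic, it would be carried by a periodic orbit, so that $X_0=X_n$ almost surely for some $n\ge1$. Conditioning on $\theta$ would give $F_{\theta_0}=F_{\theta_n}$, hence $\theta_0=\theta_n$, which is excluded.

By Lyapunov's convexity theorem, $\psi$ can therefore be replaced by an indicator with the same two integrals. Cylinders form a generating algebra, so they approximate this indicator in $L^1$. ∎

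**Lemma 14.** *Grant Assumption B, and let $J$ be the law of $(\theta_i,Y_i)$ under $\Pi$. Then $\|\hat J-J\|_1=O_p(\Delta)$ and $\|J_{\hat\sigma,\hat G}-J\|_1=O_p(k\Delta)$.*

*Proof.* Since $|\rho|<1$, the empirical frequency of a window $w$ in $\theta$ has variance at most $Ck\,\nu(w)/N'$, with $C$ depending only on $\rho$. The empirical window law is thus within $O_p(\sqrt{k2^{2k+1}/N'})=O_p(\Delta)$ of the true one. With Lemma 12, this proves the first claim. By its minimising property, $p_{\hat\sigma,\hat G}$ is then within $O_p(\Delta)$ of the law of $Y_i$.

We invert by moments, as in Abraham et al. (2023b). Consider any stationary two-state HMM with cell probabilities $G$ and $\delta=G_1(A)-G_0(A)\ge0$. Let $H_i$ be $\mathbb 1_A(X_i)$ minus its mean. Then
$$\gamma_1:=EH_0H_1=\pi_0\pi_1\rho\delta^2,\qquad\gamma_2:=EH_{-1}H_1=\rho\gamma_1,\qquad\gamma_3:=EH_{-1}H_0H_1=(\pi_0-\pi_1)\delta\gamma_2.$$
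When $\gamma_2\ne0$, as is the case near the true law, these equations give
$$\rho=\frac{\gamma_2}{\gamma_1},\qquad\delta=\sqrt{\frac{\gamma_3^2}{\gamma_2^2}+\frac{4\gamma_1^2}{\gamma_2}},\qquad\pi_0-\pi_1=\frac{\gamma_3}{\delta\gamma_2},$$
and $Q_{jl}=\rho\mathbb 1\{j=l\}+(1-\rho)\pi_l$. For each cell $C$,
$$(G_1-G_0)(C)=\delta\,E[H_0\mathbb 1_C(X_1)]/\gamma_1,\qquad\pi_0G_0(C)+\pi_1G_1(C)=P(X_0\in C).$$
Near the true law, $(\pi,Q,G)$ is therefore a Lipschitz function of $p_{\sigma,G}$ for the $\ell_1$ norms, with a constant independent of $k$. So the fitted parameters have error $O_p(\Delta)$. Replacing the initial law, the $2k$ transitions and the $2k+1$ emissions one at a time gives the second claim. ∎
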